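# The Gating Factor of Zero-Initialized Attention Is a Bandwidth: Sharp Risk at Every Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-initialized attention adapts a frozen model through learnable prompts whose contribution is multiplied by a gate that starts at zero. Its existing statistical theory assumes finitely many true prompts and a fixed nonzero gate, so it does not explain what a gate near zero is good for. We remove both assumptions and show that a gate $\gamma$ acts as a smoothing bandwidth $\ell=\sqrt{\gamma/\log(1/\gamma)}$. Consider a target that is the gradient of a strongly convex potential on $\mathbb R^d$ and has smoothness exactly $s>\max(d,2)$. Over a polynomial range of gates, every stationary point of the non-convex least-squares loss has error of exact order $\ell^s+(n\ell^d)^{-1/2}$, even with arbitrarily many prompts. Consequently, two-stage gradient training from the zero gate is minimax optimal. With $L$ prompts, every rate-optimal fit has a gate of order $L^{-2/d}\log L$. Vanilla attention is inconsistent on the same targets at every prompt length.

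## 1. Introduction

Prompt-based fine-tuning adapts a large model by letting its attention layers read a few trainable vectors (Li & Liang, 2021). LLaMA-Adapter (Zhang et al., 2024) gives these vectors their own softmax and multiplies the result by a gating factor initialized at zero. Empirically, this works better than inserting the prompts into the original softmax.

Diep et al. (2025) started the statistical study of this mechanism by writing it as a mixture of experts. They report polynomial estimation rates when the data come from finitely many true prompts. Their proofs require a fixed nonzero true gate and concern a global minimizer of a non-convex loss. Three questions remain. Why should the gate be near zero? How large should it be for a given sample size and prompt length? Can training find a statistically optimal fit?

We answer these questions in the same regression model, without assuming that true prompts exist. A prompt supplies both a key and a value. Sharp attention needs large keys and therefore produces large values, which only a small gate can scale back. The gate thus sets the resolution of the model, and we show that it determines both the bias and the variance.

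**Contribution.** **(i)** We prove that a vanishing gate is necessary for every non-analytic target, and that vanilla attention cannot learn such targets. **(ii)** Our main result determines, up to constants, the risk of every stationary point as a function of the gate, uniformly in the number of prompts. **(iii)** We deduce that training from the zero gate attains the minimax rate with no logarithmic loss, and can do so in polynomial time. **(iv)** We determine the gate of every rate-optimal fit with a given prompt length.

**Organization.** Section 2 discusses earlier work. Section 3 relates zero-initialized attention to convex potentials. Section 4 states the results and Section 5 their limitations. All proofs are in Appendix A.

**Notation.** $B_R$ is the closed Euclidean ball of radius $R$ about the origin. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum over the input domain. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Positive constants $c,C$ may change between lines. They depend on the fixed parameters of the problem, but never on the sample size, the gate, or the prompts. We write $a\asymp b$ if $cb\le a\le Cb$. For small $\gamma>0$, set
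$$T=\log(1/\gamma),\qquad \ell=\sqrt{\gamma/T},\qquad r=\sqrt{\gamma T}=T\ell,\qquad \nu=(n\ell^d)^{-1/2}.$$

## 2. Related Work

**Theory of prompt tuning.** Le et al. (2024) and Diep et al. (2025) estimate a fixed finite set of prompts. Petrov et al. (2024) prove that prefixes are universal approximators, and Hsu & Lai (2026) construct prompts that make a random transformer imitate a kernel smoother. Both constructions set keys and values independently. In the model studied here, the key of a prompt determines its value.

**Log-sum-exp models.** Calafiore et al. (2020) show that log-sum-exp functions with vanishing temperature are dense in convex functions. Theorem 4.1(a) is a gradient form of their result. The same maps appear in entropic optimal transport (Pooladian & Niles-Weed, 2021). Our auxiliary approximation lemma is related to high-order approximation of Kähler potentials (Donaldson, 2009) and to Gaussian quasi-interpolation (Maz'ya & Schmidt, 2007). Our subject is the risk of fitted models and the gates they must have.

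**Mixtures and optimization over measures.** We borrow moment matching from Ghosal & van der Vaart (2001), rank arguments for lower bounds from Ma et al. (2024), and self-concordance of log-Laplace transforms from Bubeck & Eldan (2015). Global optimality results such as Chizat & Bach (2018) use convexity of the loss in the mixing measure. Softmax normalization destroys this convexity.

## 3. Zero-initialized Attention meets Convex Potentials

**Zero-initialized attention.** Let $G=\sum_{j=1}^Lw_j\delta_{p_j}$ be a mixing measure with prompts $p_j\in\mathbb R^d$ and weights $w_j=e^{b_j}$. Let $\gamma=\tanh\alpha$ be the gate. The regression function of Diep et al. (2025) is
$$f_0(x)+\gamma\sum_{j}\frac{w_j\exp((\bar Bp_j)^\top x)}{\sum_kw_k\exp((\bar Bp_k)^\top x)}\,\bar Cp_j .$$
Here $f_0$ is the known output of the frozen head. We take it to be real-analytic, as it is for attention. We assume throughout that $\bar B$ is invertible and $\bar C$ is injective.

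**Connection to convex potentials.** Write $\bar C=U\bar S$, where $\bar S=(\bar C^\top\bar C)^{1/2}$ and $U$ is an isometry. Replace $p$ by $\bar Sp$, the input $x$ by $\bar S^{-1}\bar B^\top x$, and the response $Y$ by $U^\top(Y-f_0)$. This preserves isotropic Gaussian noise and changes the squared loss by a constant. The trainable part becomes
$$F_{G,\gamma}=\nabla\phi_G,\qquad \phi_G=\gamma\log M_G,\qquad M_G(x)=\sum_jw_je^{p_j\cdot x}.$$
It is a weighted average of the *values* $y_j=\gamma p_j$. For $\gamma>0$, the potential $\phi_G$ is convex. We write $F_G$ when the gate is fixed.

Vanilla attention, called random-initialized attention by Diep et al., uses one softmax and no gate. If $Z>0$ is the analytic normalizer of the frozen head, its output is
$$V_G=\frac{Zf_0+U\nabla M_G}{Z+M_G}.$$

## 4. Convergence Analysis of Prompt and Gating Factor Training

**Problem setting.** We observe i.i.d. pairs with
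$$Y_i=\nabla\phi(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_d),$$
where $\sigma>0$ and the noise is independent of the inputs. The law $\mu$ has a density bounded above and away from zero on a convex body $\mathcal X$. The loss is $\mathcal R_n(G,\gamma)=\|F_{G,\gamma}-Y\|_n^2$.

Fix a non-integer $s>1$ and $\Lambda\ge2$. The class $\Phi_s$ consists of potentials on $\mathbb R^d$ such that $|\nabla\phi(0)|\le\Lambda$, $\Lambda^{-1}I\preceq D^2\phi\preceq\Lambda I$, and every entry of $D^2\phi$ has Hölder $C^{s-1}$ norm at most $\Lambda$.

Lower bounds at an individual target must exclude extra smoothness. In the spirit of Giné & Nickl (2010), we say that $\phi\in\Phi_s$ has *exact order $s$* if, for some coordinate $i$ and some closed cube $Q\subset\operatorname{int}\mathcal X$,
$$\sup_{0<t\le\tau}\|\Delta^m_{te_i}\partial_i\phi\|_{L^2(Q)}\ge c\tau^s\quad\text{for all small }\tau. \tag{1}$$
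Here $\Delta^m$ is the finite difference of order $m=\lceil s\rceil$. A standard example is $|x|^2/2+a\sum_{k\ge1}2^{-k(s+1)}\cos(2^kx_1)$ with small $a\ne0$. Whenever (1) is assumed, constants may also depend on $\phi$.

### 4.1 Necessity of a Vanishing Gate

**Theorem 4.1.**

*(a) The $L^2(\mu)$ closure of the maps $F_{G,\gamma}$ consists exactly of the square-integrable gradients of convex functions and of concave functions on $\operatorname{int}\mathcal X$.*

*(b) Suppose that $\phi\in\Phi_s$ is not real-analytic on $\operatorname{int}\mathcal X$. Then, for every $\gamma_0>0$,*
$$\inf_{G,\ \gamma\notin(0,\gamma_0)}\|F_{G,\gamma}-\nabla\phi\|>0,\qquad \inf_G\|V_G-(f_0+U\nabla\phi)\|>0 .$$
*The infima allow any number of prompts of any size.*

The proof is in Appendix A.1. Part (a) shows that, up to sign, gradients of convex potentials are the only targets this architecture can learn. Part (b) shows that at a non-analytic target, the gate of any consistent estimator tends to zero.

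### 4.2 Sharp Risk at Every Stationary Point

**Stationary points.** Fix $\gamma>0$. A *dictionary* is a finite set of prompts $p_1,\dots,p_L$ whose values satisfy
$$\delta\mathbb Z^d\cap B_{R_0}\subset\{y_1,\dots,y_L\}\subset B_R. \tag{2}$$
There is no upper bound on $L$. A nonzero measure $G$ with weights $w_j\ge0$ on the dictionary is *nearly stationary* if
$$\frac{\partial\mathcal R_n}{\partial w_j}\ge-\frac1{nL}\max_{x\in\mathcal X}\frac{e^{p_j\cdot x}}{M_G(x)}\qquad\text{for all }j. \tag{3}$$
This includes all critical points in the biases and all local minimizers in the weights. It also includes any least-squares minimizer over unlimited, freely placed prompts with values in $B_R$: add the lattice to its support with zero weights.

**Theorem 4.2.** *Fix $\max(d,2)<q<s$ and $\kappa>0$. There are $R_0,c_0>0$ such that the following holds for each fixed $R\ge R_0$ and all large $n$. Let $\phi\in\Phi_s$ and*
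$$\gamma\le n^{-\kappa},\qquad \ell\ge n^{-1/(2q+d)},\qquad 0<\delta\le c_0\ell .$$
*With probability at least $1-C/n$, every nearly stationary $G$ on every dictionary satisfies*
$$c\nu-C\ell^s\le\|F_{G,\gamma}-\nabla\phi\|\le C(\ell^s+\nu).$$
*If $\phi$ has exact order $s$, then*
$$\|F_{G,\gamma}-\nabla\phi\|\asymp\Big(\frac{\gamma}{\log(1/\gamma)}\Big)^{s/2}+\frac1{\sqrt n}\Big(\frac{\log(1/\gamma)}{\gamma}\Big)^{d/4}.$$

The proof is in Appendix A.3. The two terms are the bias and the standard deviation of a kernel smoother with bandwidth $\ell$. Adding prompts cannot increase their order, even if $L\gg n$. At a target of exact order $s$ and within the stated range, a stationary fit has error $O(n^{-s/(2s+d)})$ if and only if its gate has the order of
$$\gamma_n=n^{-2/(2s+d)}\log n .$$

**Training from the zero gate.** Split the sample in half, and let $\bar x$ be the mean input of the first half. Choose any $\delta\le cn^{-1/(2s+d)}$ with $c$ small. For $y\in\delta\mathbb Z^d\cap B_{2\Lambda R_0}$, initialize
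$$p_y=y/\gamma_n,\qquad b_y=-(|y|^2/2+y\cdot\bar x)/\gamma_n,\qquad \alpha=0 .$$
At this point only the gate can have a nonzero gradient. *Stage 1* runs gradient flow on $\alpha$ to convergence, using the first half. *Stage 2* trains the biases on the second half.

**Corollary 4.3.** *Let $s>\max(d,2)$ and $\phi\in\Phi_s$. With probability at least $1-C/n$, Stage 1 returns a gate of order $\gamma_n$, and the following hold.*

*(a) Gradient flow in Stage 2 has error at most $Cn^{-s/(2s+d)}$ at all sufficiently late times.*

*(b) A coordinate descent in Stage 2 reaches this error in $O(n^4L^2)$ updates. One may take $L\asymp n^{d/(2s+d)}$.*

*No estimator has worst-case expected error of smaller order over $\Phi_s$.*

The proof is in Appendix A.4.

**Sample complexity of vanilla and zero-initialized attention.** Consider a target of exact order $s>\max(d,2)$. Such a target is never analytic.

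*(i) Vanilla attention* has an error floor that no sample size, prompt length, or optimizer removes.

*(ii) Zero-initialized attention* reaches error $\epsilon$ from $O(\epsilon^{-2-d/s})$ samples, with polynomially many operations.

### 4.3 Optimal Gating Factor for a Given Prompt Length

We now let the prompts, biases and gate all be free, and allow any non-integer $s>1$.

**Theorem 4.4.** *Let $\phi\in\Phi_s$ have exact order $s$.*

*(a) Fix $A>0$. For large $L$, every $(G,\gamma)$ with at most $L$ prompts and error at most $AL^{-s/d}$ satisfies*
$$\gamma\asymp L^{-2/d}\log L .$$
*Moreover, every fit with at most $L$ prompts has error at least $cL^{-s/d}$.*

*(b) Fix a large $R$, and let $C\le L\le(n/\log n)^{d/(2s+d)}$. Let $(\widehat G,\widehat\gamma)$ minimize $\mathcal R_n$ to within $1/n$, over all gates and at most $L$ prompts with $|p_j|\le n$ and $|\gamma p_j|\le R$. With probability at least $1-C/n$,*
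$$\|F_{\widehat G,\widehat\gamma}-\nabla\phi\|\asymp L^{-s/d},\qquad \widehat\gamma\asymp L^{-2/d}\log L .$$

The proof is in Appendix A.5. Least squares therefore selects the correct scale for the gate without being told it. Part (a) and Theorem 4.1(b) concern arbitrary prompts, so they also apply to the non-linear prompts of Diep et al. (2025).

## 5. Conclusion and Limitations

The gate of zero-initialized attention determines which targets can be learned, how many prompts are useful, and the risk of every stationary point. Its optimal value tends to zero at an explicit rate.

Our results concern one head in fixed dimension, with invertible $\bar B$ and injective $\bar C$. If keys and values can be chosen independently, rescaling the values replaces the gate and the separation in Theorem 4.1 disappears. The training procedure uses the smoothness class to set the prompt scale, and it trains the gate and biases in two stages. We do not analyze simultaneous training, or claim that every other initial gate fails. Whether Theorem 4.2 extends to $1<s\le\max(d,2)$ is open.

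## A. Proofs

We use two elementary facts.

- **(F1)** An $L^2$ bound on the gradient of a convex function gives a Lipschitz bound on each compact subset of the interior of its domain.
- **(F2)** If $g$ is bounded by $C$ and $K$-Lipschitz on a fixed convex body, with $K\ge1$, then $\|g\|_\infty^{d+2}\le CK^d\|g\|_{L^2}^2$. To see this, integrate over a ball of radius $c\|g\|_\infty/K$ around a maximizer.

### A.1 Proof of Theorem 4.1

**Part (a).** Given a convergent sequence, pass to a subsequence whose gates have one sign. By Poincaré's inequality, the centered potentials converge in $H^1$. Their limit is convex or concave.

Conversely, let $\phi$ be convex with $\nabla\phi\in L^2$. Dilation about an interior point reduces the claim to Lipschitz $\phi$. Such a function is a uniform limit of finite maxima $\max_j(y_j\cdot x+c_j)$ with bounded slopes. Each maximum is the uniform limit of $\gamma\log\sum_je^{(y_j\cdot x+c_j)/\gamma}$ as $\gamma\downarrow0$. The gradients are bounded and, by convexity, converge almost everywhere. Negative gates give the concave functions.

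**Part (b).** Let $X,X'$ be independent with law $\mu$. The functional $F\mapsto\mathbb E[(F(X)-F(X'))\cdot(X-X')]$ is continuous on $L^2(\mu)$. It is positive at $\nabla\phi$ and nonpositive at $F_{G,\gamma}$ when $\gamma\le0$. This handles nonpositive gates.

Suppose that $F_{G_k,\gamma_k}\to\nabla\phi$ with $\gamma_k\ge\gamma_0$. Normalize $M_k=M_{G_k}$ to equal one at an interior point $x_0$. By (F1), $\log M_k$ is locally uniformly bounded. Positivity of the weights gives
$$|M_k(x+i\eta)|\le M_k(x). \tag{4}$$
By Montel's theorem, a subsequence converges to a holomorphic function $M$ on $\operatorname{int}\mathcal X+i\mathbb R^d$, positive at real points. Hence $\nabla\phi$ is a multiple of $\nabla M/M$. It is then analytic, a contradiction.

Finally, suppose that $V_{G_k}$ converges in $L^2$. The definition of $V_G$ gives $|\nabla\log(1+M_{G_k})|\le C(1+|V_{G_k}|)$. Apply the preceding argument to $N_k=t_k(1+M_{G_k})$, where $t_k\in(0,1]$ makes $N_k(x_0)=1$. Along a subsequence, both $t_k$ and $N_k$ converge. We have
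$$V_{G_k}=\frac{t_kZf_0+U\nabla N_k}{t_k(Z-1)+N_k},$$
and the denominator is at least $\min(1,Z)N_k$. The limit is therefore analytic, so it cannot be $f_0+U\nabla\phi$. ∎

### A.2 Auxiliary Results

Fix an even real Schwartz function $\varrho$ whose Fourier transform is supported in $B_1$ and equals one near zero. Put $\varrho_h=h^{-d}\varrho(\cdot/h)$ and $\beta=\min(s-1,1)$. For $\phi\in\Phi_s$, Taylor's formula gives $|\nabla\phi*\varrho_h-\nabla\phi|\le Ch^s$.

**Lemma A.1 (Representation).** *Suppose that $|\nabla\phi(0)|\le\Lambda$, $\Lambda^{-1}I\preceq D^2\phi\preceq\Lambda I$, and $D^2\phi$ is $\beta$-Hölder with constant at most $C$. For each $N$, there are constants $K,c_0,R_0$, uniform over such $\phi$, with the following property. For small $\gamma$ and any $\delta\le c_0\ell$, some $G$ with values in $\delta\mathbb Z^d\cap B_{R_0}$ satisfies*
$$\|F_G-\nabla\phi*\varrho_{K\ell}\|_\infty\le\gamma^N .$$

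*Proof.* Let $A$ be a large constant. Put $K=16A/\beta$, $c_0=\pi/A$, $h=K\ell$ and $\psi=\phi*\varrho_h$.

**Step 1 - Complex extension.** For small $\gamma$, we have $(2\Lambda)^{-1}I\preceq D^2\psi\preceq2\Lambda I$. The entries of $D^3\psi$ are bounded by $Ch^{\beta-1}$ and have Fourier support in $B_{1/h}$. Thus $\psi$ is entire and $|D^3\psi(x+i\eta)|\le Ch^{\beta-1}e^{|\eta|/h}$.

Within complex distance $2Ar$ of a real point, the second-order Taylor remainder is therefore at most $Cr^3h^{\beta-1}\gamma^{-\beta/8}\le\gamma^{1+\beta/4}$. For complex $|\eta|\le2Ar$, this gives
$$E_x(\eta):=e^{[\psi(x+i\eta)-\psi(x)-i\eta\cdot\nabla\psi(x)]/\gamma}=e^{-\eta^\top D^2\psi(x)\eta/(2\gamma)}\big(1+O(\gamma^{\beta/4})\big). \tag{5}$$
Cauchy's estimates on polydiscs of radius $\sqrt\gamma$ yield $|D^kE_x(\eta)|\le C_k\gamma^{-k/2}$ for real $|\eta|\le Ar$.

**Step 2 - Fourier series.** Let $0\le\chi\le1$ be a rescaled smooth even cutoff, equal to one on $B_{Ar/2}$ and supported inside $B_{Ar}$. For $y\in\delta\mathbb Z^d$, set
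$$W_y(x)=\Big(\frac{\delta}{2\pi\gamma}\Big)^d\int\chi(\eta)\,e^{[\psi(x+i\eta)-y\cdot(x+i\eta)]/\gamma}\,d\eta .$$
Expand $\chi(\eta)e^{\psi(x+i\eta)/\gamma}$ in a Fourier series of period $2\pi\gamma/\delta\ge2Ar$, and evaluate at $\eta=0$. This gives
$$\sum_yW_y(x)e^{[y\cdot x-\psi(x)]/\gamma}=1. \tag{6}$$
Let $x$ range over the unit neighborhood of $\mathcal X$, and choose $R_0\ge2$ so that $|\nabla\psi|\le R_0/2$ there. The $y$-term of (6) is $(\delta/2\pi\gamma)^d$ times the Fourier transform of $\chi E_x$ at $(y-\nabla\psi(x))/\gamma$. For $|y|>R_0$, integration by parts bounds it by $C_k(\delta/\ell)^d(\sqrt\gamma/|y|)^k$. For $k>d$, these terms sum to at most $C_k\ell^{-d}\gamma^{k/2}$.

**Step 3 - Constant positive weights.** For $|y|\le R_0$, let $x_y$ minimize $\psi(x)-y\cdot x$, so that $|x_y|\le C$. Put $w_y=W_y(x_y)$. This is a positive multiple of $\int\chi E_{x_y}$, which is real by conjugate symmetry and positive by (5).

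The exponential in $W_y$ is holomorphic in $x+i\eta$. Differentiating in $x$ and integrating by parts therefore moves the derivative onto $\chi$. Applying (5) on the support of $\nabla\chi$ gives
$$|\nabla W_y(x')|\le C(\delta/\ell)^dr^{-1}\gamma^{A^2/(16\Lambda)}e^{[\psi(x')-y\cdot x']/\gamma}.$$
On the segment from $x_y$ to $x$, the last exponent is largest at $x$, by convexity. Replacing all $W_y(x)$ with $|y|\le R_0$ by $w_y$ thus changes (6) by at most $C\ell^{-d}r^{-1}\gamma^{A^2/(16\Lambda)}$.

For large $k$ and $A$, we obtain $|\phi_G-\psi|\le\gamma^{2N+2}$ on the neighborhood. For any unit vector $e$ and $t=\gamma^{N+1}$, convexity gives on $\mathcal X$
$$\partial_e\phi_G(x)\le\frac{\phi_G(x+te)-\phi_G(x)}t\le\partial_e\psi(x)+C\gamma^{N+1}.$$
Applying this also to $-e$ finishes the proof. ∎

**Lemma A.2 (Bias).** *If $\phi$ has exact order $s$, then $\|F_{G,\gamma}-\nabla\phi\|\ge c\ell^s$ for all small $\gamma>0$ and all $G$.*

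*Proof.* Take $i=1$ in (1). Put $f=\partial_1\phi$, $g=\partial_1\phi_G$ and $\epsilon=\|F_G-\nabla\phi\|$. Fix cubes $Q\Subset Q_1\Subset Q_2\Subset\operatorname{int}\mathcal X$.

**Step 1 - Zero-free discs.** We claim that there is a constant $\theta>0$ with the following property. For each $x\in Q_2$, some holomorphic $g_x$, bounded by $C$ on $|z|\le\theta r$, satisfies
$$\int_{-\theta r}^{\theta r}|f(x+te_1)-g_x(t)|^2dt\le CI_x,\qquad I_x:=\int_{-2r}^{2r}|(f-g)(x+te_1)|^2dt. \tag{7}$$
Let $P$ be the second-order Taylor polynomial of $t\mapsto\phi(x+te_1)$, with its constant term changed to $\phi_G(x)$. Then $|f(x+te_1)-P'(t)|\le Cr^{1+\beta}$ for $|t|\le2r$. If $I_x\ge r^{3+2\beta}$, take $g_x=P'$.

Otherwise, Cauchy–Schwarz gives $|\phi_G(x+te_1)-P(t)|\le Cr^{2+\beta}$ for $|t|\le2r$. The entire function $u(z)=M_G(x+ze_1)e^{-P(z)/\gamma}$ then satisfies $|u-1|\le\gamma^{\beta/3}$ on $[-2r,2r]$. By (4), we also have $|u(t+i\eta)|\le2\gamma^{-\Lambda/2}$ for $|t|\le2r$ and $|\eta|\le r$.

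Consider a half-disc of radius $r$ centered at $t\in[-r,r]$. Seen from $t+i\eta$, its arc has harmonic measure $\frac4\pi\arctan(|\eta|/r)\le2|\eta|/r$. Subharmonicity of $\log|u-1|$ gives, on $|z|\le2\theta r$,
$$|u-1|\le\gamma^{\beta(1-4\theta)/3}(3\gamma^{-\Lambda/2})^{4\theta}\le\tfrac12,$$
provided $\theta$ and then $\gamma$ are small. Hence $g_x=P'+\gamma u'/u$ is a bounded holomorphic extension of $t\mapsto g(x+te_1)$ to $|z|\le\theta r$. This proves (7).

**Step 2 - A high-pass filter.** Put $D=2\lceil sT\rceil$ and $h=\theta r/(32D)\asymp\ell$. Fix a smooth even probability density $a$ supported in $[-1,1]$ with $\widehat a\ge0$. Let $\mathsf A$ be convolution in the first coordinate with $h^{-1}a(\cdot/h)$, and define
$$\mathsf S=\sum_{k\le D/2}\binom Dk\mathsf A^k(I-\mathsf A)^{D-k}.$$
Its Fourier multiplier is $\Pr\{\mathrm{Bin}(D,\widehat a(h\xi))\le D/2\}$, so $\mathsf S$ is an $L^2$ contraction. Also $I-\mathsf S=\mathsf V\mathsf A$ for a polynomial $\mathsf V$ in $\mathsf A$, and Markov's inequality gives $\|\mathsf V\|_{L^2\to L^2}\le2$. Both $\mathsf S$ and $\mathsf V$ have kernels supported in $[-Dh,Dh]$.

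For $j\le D$, Cauchy's estimates give $h^j|g_x^{(j)}|\le C(2Dh/(\theta r))^j=C16^{-j}$ on $|t|\le\theta r/2$. Each factor $I-\mathsf A$ costs one derivative and a factor $h$. Therefore
$$|\mathsf Sg_x|\le C2^D16^{-D/2}\le C\gamma^s\qquad\text{on }|t|\le\theta r/4 .$$
Together with (7), this yields $\int_{|t|\le\theta r/4}|\mathsf Sf(x+te_1)|^2dt\le CI_x+Cr\gamma^{2s}$. Integrating over $x\in Q_2$ gives $\|\mathsf Sf\|_{L^2(Q_1)}\le C(\epsilon+\gamma^s)$.

**Step 3 - Conclusion.** Since $f$ is $C^s$ and $a^{(m)}$ annihilates polynomials of degree below $m$, we have $|\partial_1^m\mathsf Af|\le Ch^{s-m}$. Inserting $f=\mathsf Sf+\mathsf V\mathsf Af$ into (1) gives
$$c\tau^s\le C(\epsilon+\gamma^s)+C\tau^mh^{s-m}.$$
Take $\tau$ to be a small constant multiple of $h$. The last term is absorbed because $m>s$, and $\gamma^s=o(\ell^s)$. ∎

In the next two lemmas, $\gamma\ge1/n$ is small.

**Lemma A.3 (Low rank).** *Suppose that $k(x,y)=e^{[x\cdot y-\varphi(x)-\psi(y)]/\gamma}\le n^A$ on $\mathcal X\times B_{2R}$. Suppose also that $J$ ellipsoids cover $B_R$, that their concentric doubles lie in $B_{2R}$, and that $\psi$ is within $A\gamma\log n$ of an affine function on each double. Then, on $\mathcal X\times B_R$, the kernel $k$ is uniformly within $n^{-N}$ of a sum of at most $C_{A,N}J\log^dn$ products $a_j(x)c_j(y)$.*

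*Proof.* Parametrize a double affinely by $u\in B_2$. There $k=\lambda(y)e^{t_0(x)+t(x)\cdot u}$ with $n^{-A}\le\lambda\le n^A$. Consequently $e^{t_0+2|t|}\le n^{2A}$. For $|u|\le1$, truncating the series of $e^{t\cdot u}$ at degree $D$ changes $k$ by at most $n^A2^{-D}e^{t_0+2|t|}\le n^{3A}2^{-D}$. Take $D=\lceil C\log n\rceil$, expand in monomials of $u$, and assign each $y$ to one ellipsoid. ∎

**Lemma A.4 (Compression).** *For every $G$ with values in $B_R$, there is a $G'$ with at most $C\gamma^{-d/2}\log^dn$ values, all in $B_R$, such that*
$$\|\log M_G-\log M_{G'}\|_\infty+\|F_G-F_{G'}\|_\infty\le n^{-2}.$$

*Proof.* Take $\varphi=\phi_G$ and $\psi(y)=\gamma\log\int_{\mathcal X}e^{[x\cdot y-\phi_G(x)]/\gamma}dx$. Then $k(\cdot,y)$ is a log-concave probability density. Its logarithm is $C/\gamma$-Lipschitz, so $k\le C\gamma^{-d}$.

The second and third directional derivatives of $\psi/\gamma$ are the variance and third central moment of a log-concave random variable. Moment comparison for such variables shows that $\Psi=(\psi+|y|^2/2)/\gamma$ is self-concordant:
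$$|D^3\Psi[u,u,u]|\le C(D^2\Psi[u,u])^{3/2}.$$
Write $|u|_y^2=D^2\Psi(y)[u,u]$. By Nesterov & Nemirovskii (1994, Theorem 2.1.1), there is $c_1>0$ such that the Hessians at $y$ and $y'$ agree within a factor of two whenever $|y'-y|_y\le c_1$.

Choose a maximal disjoint family of ellipsoids $\{y:|y-y_i|_{y_i}\le c_1/10\}$ with centers in $B_R$. By maximality and Hessian comparison, their enlargements to radius $c_1/2$ cover $B_R$. The doubles of these enlargements have diameter $O(\sqrt\gamma)$, and on each of them $\psi$ is within $C\gamma$ of an affine function.

Each small ellipsoid contributes at least $c$ to $\int\sqrt{\det D^2\Psi}$. By Cauchy–Schwarz, their number is at most
$$C\gamma^{-d/2}\Big(\int_{B_{2R}}\det(D^2\psi+I)\Big)^{1/2}\le C\gamma^{-d/2}.$$
The last inequality holds because $y\mapsto\nabla\psi(y)+y$ is injective and $\nabla\psi\in\mathcal X$.

Now apply Lemma A.3 with $N=3$. The measure $\widetilde G=\sum_jw_je^{\psi(y_j)/\gamma}\delta_{y_j}$ satisfies $\int k(x,y)\,d\widetilde G(y)=1$. Integrating in $x$ shows that its mass is $\operatorname{vol}\mathcal X$. By Carathéodory's theorem, some positive measure with the stated number of atoms has the same mass and the same integrals of all $c_j(y)$ and $yc_j(y)$. Removing the factor $e^{\psi/\gamma}$ from it gives $G'$. ∎

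**Lemma A.5 (Deviations).** *Suppose that a uniformly bounded class of maps has a $1/n$-net in $\|\cdot\|_\infty$ of size at most $e^{n\rho^2}$, where $\log n/n\le\rho^2\le1$. With probability at least $1-C/n$, we have $\|\varepsilon\|_n\le C$, and every $g$ in the class satisfies*
$$|\langle g,\varepsilon\rangle_n|\le C\rho\|g\|_n+C/n,\qquad \|g\|\le2\|g\|_n+C\rho\|g\|_\infty+C/n .$$
*The second inequality also holds with $\|g\|$ and $\|g\|_n$ exchanged.*

*Proof.* For each element of the net, apply the Gaussian tail bound conditionally on the inputs. Also apply Bernstein's inequality to $|g|^2$, whose variance is at most $\|g\|_\infty^2\|g\|^2$. Take a union bound. Passing from the net to the class costs $C/n$. ∎

**Nets.** Consider $L$ prompts of norm at most $Cn$, with $L$ at most polynomial in $n$. Normalize $\max_jb_j=0$ and discard the prompts with $b_j<-n^2$. Round the remaining parameters to a grid of mesh $n^{-C}$. This changes $F_{G,\gamma}$ and the normalized $\log M_G$ by at most $n^{-2}$. These functions therefore have a net of log-size at most $CL\log n$.

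### A.3 Proof of Theorem 4.2

The hypotheses give $T\asymp\log n$, $\nu\le\ell^q$ and $1/n=o(\nu^2)$. Apply Lemma A.1 with $2\Lambda$ in place of $\Lambda$ and with $N\ge2/\kappa$. It gives a deterministic lattice measure $G_*$ whose map $F_*$ satisfies
$$\|F_*-\nabla\phi*\varrho_{K\ell}\|_\infty\le n^{-2},\qquad \|F_*-\nabla\phi\|_\infty\le C\ell^s .$$

**Step 1 - A weighted inequality.** For measures $G,H$ with values in $B_R$, put
$$S=\max_{\mathcal X}\frac{M_H}{M_G},\qquad v=\Big(\frac{M_H}{SM_G}\Big)^{1/2},\qquad \Delta=F_H-F_G .$$
Then $\max v=1$ and $v\Delta=2\gamma\nabla v$. We have $\partial F_G/\partial w_j=e^{p_j\cdot x}(y_j-F_G)/M_G$. If $H$ has weights $w_j^H$ on the dictionary, it follows that
$$\sum_jw_j^H\frac{\partial\mathcal R_n}{\partial w_j}=2S\langle v^2\Delta,F_G-Y\rangle_n. \tag{8}$$
Each $w_j^He^{p_j\cdot x}/M_G$ is at most $S$, so (3) implies
$$\langle v^2\Delta,F_G-Y\rangle_n\ge-1/n. \tag{9}$$
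Substituting $F_G-Y=-\Delta+(F_H-\nabla\phi)-\varepsilon$ gives
$$\|v\Delta\|_n^2\le\|F_H-\nabla\phi\|_\infty\|v\Delta\|_n+|\langle v^2\Delta,\varepsilon\rangle_n|+1/n. \tag{10}$$

Consider all maps $\vartheta(v)\Delta$, where $G,H$ have values in $B_R$ and $\vartheta(v)$ is one of
$$1,\qquad v,\qquad v^2,\qquad 1-v^2,\qquad \min(v^{-2},2)-1 .$$
These multipliers are Lipschitz in $v$, and $v$ is Lipschitz in $\log M_H-\log M_G$ for the supremum norm. By Lemma A.4 and the net construction, Lemma A.5 applies to this class with $\rho=\nu\log^Cn$. We work on its event.

Fix $\max(d,2)<q_0<q_1<q$, and call $(G,H)$ *close* if $\|v\Delta\|\le\ell^{q_1}$. If (9) holds and $\|F_H-\nabla\phi\|_\infty\le C\ell^q$, then (10) and Lemma A.5 give $\|v\Delta\|\le C(\ell^q+\rho)$. Such a pair is therefore close.

**Step 2 - Removing the weight.** A priori, $v$ could be exponentially small on most of $\mathcal X$. For a close pair, Morrey's inequality and the bound $|v\Delta|\le2R$ rule this out:
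$$\|1-v\|_\infty\le C\|\nabla v\|_{L^{q_0}}\le C\gamma^{-1}\|v\Delta\|^{2/q_0}\le C\gamma^{q_1/q_0-1}\le n^{-c}.$$
The map $\Delta$ is $C/\gamma$-Lipschitz. Hence (F2) gives $\|\Delta\|_\infty^{d+2}\le C\gamma^{q_1-d}\le n^{-c}$. Since $n^{-c}\rho=o(\nu)$, Lemma A.5 yields, uniformly over close pairs,
$$\|\Delta\|\le2\|\Delta\|_n+o(\nu),\qquad \|\Delta\|_n\le2\|\Delta\|+o(\nu), \tag{11}$$
$$|\langle(v^{\pm2}-1)\Delta,\varepsilon\rangle_n|\le o(\nu)\|\Delta\|_n+C/n. \tag{12}$$

**Step 3 - The upper bound.** Let $(G,G_*)$ be close. Since $\ell^s\le\gamma$, we can normalize $G_*$ so that $\|\phi_{G_*}-\phi\|_\infty\le C\gamma$. Normalize $G$ so that $S=1$.

Use Lemma A.3 with $\varphi=\phi_{G_*}$ and $\psi(y)=\max_{x\in\mathcal X}\{x\cdot y-\phi(x)\}$. Here $k\le C$. Strong convexity of $\phi$ makes $\nabla\psi$ Lipschitz, so $Cr^{-d}$ balls of radius $r$ form an admissible cover. The resulting rank is at most $Cr^{-d}\log^dn\le C\ell^{-d}$.

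With $\widetilde G=\sum_jw_je^{\psi(y_j)/\gamma}\delta_{y_j}$, we have
$$v^{-2}(x)=\int k(x,y)\,d\widetilde G\le2,\qquad v^{-2}\Delta(x)=\int(F_*(x)-y)k(x,y)\,d\widetilde G .$$
For each $y$, the maximum of $k(\cdot,y)$ is at least $c$ and its logarithm is $C/\gamma$-Lipschitz. Thus $\int_{\mathcal X}k\,dx\ge c\gamma^d$, and $\widetilde G$ has mass at most $C\gamma^{-d}$. Taking $N=d+3$ in Lemma A.3, we find that $v^{-2}\Delta$ lies within $n^{-2}$ of a linear space of dimension at most $C\ell^{-d}$. This space depends neither on $G$ nor on the data.

By the chi-square tail bound, with probability at least $1-1/n$, all $g$ in that space satisfy $|\langle g,\varepsilon\rangle_n|\le C\nu\|g\|_n$. Combining this with (12), every close pair $(G,G_*)$ satisfies
$$|\langle\Delta,\varepsilon\rangle_n|\le C\nu\|\Delta\|_n+C/n. \tag{13}$$
If (9) holds with $H=G_*$, then (10)–(13) give
$$\|F_G-F_*\|_n+\|F_G-F_*\|\le C(\ell^s+\nu). \tag{14}$$
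This proves the upper bound.

**Step 4 - The lower bound.** We construct a competitor that fits the noise. Let $h=K_1\ell$ with $K_1$ a large constant, and fix a nonzero smooth function $\zeta$ supported in $B_1$. Choose $\asymp\ell^{-d}$ disjoint balls of radius $h$ in $\mathcal X$, with centers $x_k$. For signs $\omega_k$, put
$$\zeta_\omega(x)=\nu h\sum_k\omega_k\zeta\big((x-x_k)/h\big).$$
Its first three derivatives tend to zero uniformly, because $\nu=o(\ell^2)$. Lemma A.1 therefore applies to $\phi+\zeta_\omega$. It gives lattice measures $H_\omega$ with
$$F_{H_\omega}-F_*=\sum_k\omega_kg_k+O(n^{-2}),\qquad g_k=\nu\,(\nabla\zeta)\big((\cdot-x_k)/h\big)*\varrho_{K\ell}.$$

We have $\sum_k|g_k|\le C\nu$ pointwise. For $K_1$ large, $|g_k|\ge c\nu$ on a ball of radius $c\ell$ in $\mathcal X$. Since $n\ell^d\ge n^c$, Chernoff's bound shows that all these balls contain at least $cn\ell^d$ inputs, with probability at least $1-1/n$.

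Given such inputs, $\max_\omega\langle\sum_k\omega_kg_k,\varepsilon\rangle_n=\sum_k|\langle g_k,\varepsilon\rangle_n|$ has mean at least $c\ell^{-d}\,\nu\ell^{d/2}n^{-1/2}=c\nu^2$. It is $C\nu/\sqrt n$-Lipschitz in the noise. By Gaussian concentration, with probability at least $1-1/n$, some $H=H_\omega$ satisfies
$$\|F_H-F_*\|_\infty\le C\nu,\qquad \langle F_H-F_*,\varepsilon\rangle_n\ge c\nu^2 .$$

Let $G$ be nearly stationary and put $e=\|F_G-F_*\|_n$. By Step 1, both $(G,H)$ and $(G,G_*)$ are close. Use (13) for the left inequality below, and (9) and (12) for the right one:
$$c\nu^2-C\nu e-C/n\le\langle F_H-F_G,\varepsilon\rangle_n\le(C\nu+e)\big(e+C\ell^s+o(\nu)\big)+C/n .$$
Hence $e+\ell^s\ge c\nu$, and (11) gives $\|F_G-\nabla\phi\|\ge c\nu-C\ell^s$.

If $\phi$ has exact order $s$, Lemma A.2 also bounds the error below by $c\ell^s$. The two bounds together give $c(\ell^s+\nu)$. None of the events used depends on the prompts outside the lattice, so the conclusion holds for all dictionaries at once. ∎

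### A.4 Proof of Corollary 4.3

**Stage 1.** We may assume $R_0\ge1+\operatorname{diam}\mathcal X$. The initial attention weights are proportional to $e^{-|y-(x-\bar x)|^2/(2\gamma_n)}$, and $\delta\le\sqrt{\gamma_n}$. Hence $u:=\gamma_n\nabla\log M_G=x-\bar x+O(\sqrt{\gamma_n})$.

The loss is quadratic in $t=\tanh(\alpha)/\gamma_n$, so the flow converges to $t_1=\langle u,Y\rangle/\langle u,u\rangle$, computed on the first half. The population counterpart of this ratio is
$$\frac{\mathbb E[(X-\mathbb EX)\cdot\nabla\phi(X)]}{\mathbb E|X-\mathbb EX|^2}\in[\Lambda^{-1},\Lambda].$$
By Chebyshev's inequality, $t_1\in[(2\Lambda)^{-1},2\Lambda]$ with probability at least $1-C/n$. The values then satisfy (2) with spacing $t_1\delta$ and $R=4\Lambda^2R_0$. Conditionally on the first half, Theorem 4.2 applies with $\kappa=1/(2s+d)$, and $\ell^s\asymp\nu\asymp n^{-s/(2s+d)}$. Below, $n$ denotes the size of the second half.

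**Part (a).** Add a tiny positive weight to $G_*$ at every prompt of the dictionary, changing $F_*$ by at most $n^{-2}$. The proof of Theorem 4.2 is unaffected. Along the flow $\dot b_j=-w_j\,\partial\mathcal R_n/\partial w_j$, identity (8) with $H=G_*$ gives
$$\frac d{dt}\sum_jw_j^*e^{-b_j}=2S\langle v^2\Delta,F_G-Y\rangle_n .$$
Suppose that (9) fails at all times. Then this positive sum decreases, so every $b_j$ is bounded below. The loss is invariant under a common shift of the biases, so $\sum_jb_j$ is conserved. Thus every $b_j$ is also bounded above, and $S$ stays bounded away from zero. The sum then tends to $-\infty$, a contradiction.

Hence (9), and with it (14), holds at some time $t_0$. With $\Delta=F_*-F_G$, the excess loss is
$$\mathcal R_n(G)-\mathcal R_n(G_*)=\|\Delta\|_n^2-2\langle\Delta,F_*-\nabla\phi\rangle_n+2\langle\Delta,\varepsilon\rangle_n .$$
By (13) and (14), it is at most $C(\ell^s+\nu)^2$ at $t_0$, and therefore at all later times. Lemma A.5 then gives $\|\Delta\|\le C(\ell^s+\rho)$, so $(G,G_*)$ remains close. Now (11) and (13) improve this bound to $C(\ell^s+\nu)$.

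**Part (b).** Put $\eta=1/(n^2L)$ and $\tau_j=\min_iM_G(X_i)e^{-p_j\cdot X_i}$. Perform any update $w_j\leftarrow w_j+\eta\tau_j$ that lowers the loss by at least $\eta^2$, and stop when there is none. The loss is at most $C$, so there are at most $C\eta^{-2}$ updates.

An update adds $\frac{\eta a}{1+\eta a}(y_j-F_G)$ to $F_G$, where $a=\tau_je^{p_j\cdot x}/M_G\in(0,1]$ on the sample. It therefore changes the loss by $\eta\tau_j\,\partial\mathcal R_n/\partial w_j+O(\eta^2)$. At termination, $\partial\mathcal R_n/\partial w_j\ge-C\eta/\tau_j$ for all $j$. This implies (3).

**Minimax lower bound.** Take $h=n^{-1/(2s+d)}$ and the potentials $|x|^2/2+ch^{s+1}\sum_k\omega_k\zeta((x-x_k)/h)$, with $\asymp h^{-d}$ disjoint bumps in $\mathcal X$. They belong to $\Phi_s$ for small $c$. Flipping one sign changes the gradient by $\asymp h^{2s+d}$ in squared norm. The Kullback–Leibler divergence between the two sample laws is $O(nh^{2s+d})=O(1)$. Assouad's lemma gives expected squared error at least $ch^{2s}$. Projecting an estimator onto this family, whose diameter is $O(h^s)$, gives expected error at least $ch^s$. ∎

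### A.5 Proof of Theorem 4.4

**Lemma A.6 (Small gates).** *For each $a\in(0,\beta)$, there is $c_1>0$ such that the following holds for large $L$ and all $\phi\in\Phi_s$. If $G$ has at most $L$ prompts and $0<\gamma\le c_1L^{-2/d}\log L$, then $\|F_{G,\gamma}-\nabla\phi\|\ge L^{-(1+a)/d}$.*

*Proof.* Suppose that the error $\epsilon$ is smaller. Let $\pi_j(x)=w_je^{p_j\cdot x}/M_G(x)$, and consider the kernel
$$\Gamma(x,x')=\sum_j\sqrt{\pi_j(x)\pi_j(x')}=e^{-J(x,x')/\gamma},\qquad J(x,x')=\frac{\phi_G(x)+\phi_G(x')}2-\phi_G\Big(\frac{x+x'}2\Big).$$
It has rank at most $L$. We will show that it is positive definite on a set of more than $L$ points.

**Step 1 - Good balls.** Put $\delta=c_2L^{-1/d}$ and $h=\delta\log^2L$. Pack $\asymp h^{-d}$ disjoint balls $B(z,4h)$ into $\mathcal X$. On at least half of them, which we call good, the mean squared error is at most $C\epsilon^2$. Let $\mathcal Z$ consist of the points of $\delta\mathbb Z^d$ within distance $h$ of a good center. For a small fixed $c_2$, we have $L<|\mathcal Z|\le CL$.

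On a good ball, subtract the tangent plane of $\phi$ at $z$, rescale space by $h$, and divide potentials by $h^2$. The gradients of $\phi_G$ and of the Taylor quadratic of $\phi$ then differ in $L^2(B_4)$ by at most $C(\epsilon/h+h^\beta)\le L^{-a/(2d)}$. By Poincaré's inequality, (F1) and (F2), the two potentials agree on $B_2$ to within $CL^{-2b}$, up to an additive constant. Here $b=a/(2d(d+2))$. Thus, for $x,x'\in B(z,2h)$,
$$|J(x,x')-J_z(x,x')|\le CL^{-2b}h^2,\qquad J_z(x,x')=\tfrac18(x-x')^\top D^2\phi(z)(x-x'). \tag{15}$$

**Step 2 - Block structure.** By convexity, $J(x,x+tu)$ is nondecreasing in $t\ge0$. For points of $\mathcal Z$ in different balls, apply (15) at distance $h$ along the segment joining them. This gives $J\ge ch^2$, so $\Gamma\le e^{-c\log^3L}$.

For distinct points in one ball, $J_z\ge c\delta^2$ and $|J-J_z|\le J_z/2$. Since $te^{-t/2}\le1$,
$$|e^{-J/\gamma}-e^{-J_z/\gamma}|\le|J-J_z|/J_z\le CL^{-2b}\log^4L .$$
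Each ball contains $O(\log^{2d}L)$ points of $\mathcal Z$. Hence $\Gamma|_{\mathcal Z\times\mathcal Z}$ is within $L^{-b}$, in operator norm, of the block-diagonal matrix with blocks $(e^{-J_z/\gamma})$.

**Step 3 - Smallest eigenvalue.** Put $\lambda=c_2^2/(8\Lambda c_1\log L)\le\delta^2/(8\Lambda\gamma)$. In lattice coordinates, each block is the entrywise product of $(e^{-\lambda|k-k'|^2})$ and a positive semidefinite Gaussian matrix with unit diagonal. By Schur's product theorem, its smallest eigenvalue is at least that of the first factor.

The first factor is a principal submatrix of a Toeplitz operator. By Poisson summation, the symbol of that operator is at least
$$\big(\sqrt{\pi/\lambda}\,e^{-\pi^2/(4\lambda)}\big)^d\ge L^{-2d\pi^2\Lambda c_1/c_2^2}.$$
For small $c_1$, this exceeds $L^{-b/2}$. Thus $\Gamma|_{\mathcal Z\times\mathcal Z}$ is positive definite, contradicting its rank. ∎

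**Part (a).** By Theorem 4.1(b), a sufficiently small error forces $\gamma$ to be positive and small. Since $a<s-1$, Lemma A.6 gives $\gamma\ge c_1L^{-2/d}\log L$. Lemma A.2 gives $\gamma/\log(1/\gamma)\le CL^{-2/d}$. As $\log(1/\gamma)\le C\log L$, it follows that $\gamma\le CL^{-2/d}\log L$.

For the last claim, any fit with error at most $L^{-s/d}$ has $\ell\ge cL^{-1/d}$, by the lower bound on $\gamma$. Lemma A.2 then shows that its error is at least $cL^{-s/d}$.

**Part (b).** Apply Lemma A.1 with $N=s$, $\delta=c_0\ell$ and $\gamma=C_1L^{-2/d}\log L$. For large $C_1$, it gives a feasible map $F_*$ with at most $L$ prompts and $\|F_*-\nabla\phi\|_\infty\le CL^{-s/d}$.

Put $\widehat g=F_{\widehat G,\widehat\gamma}-\nabla\phi$ and $g_*=F_*-\nabla\phi$. Comparing losses gives
$$\|\widehat g\|_n^2\le\|g_*\|_n^2+2\langle\widehat g-g_*,\varepsilon\rangle_n+1/n .$$
By the net construction, Lemma A.5 applies to the feasible maps minus $\nabla\phi$, with $\rho^2=CL\log n/n\le CL^{-2s/d}$. Hence $\|\widehat g\|\le CL^{-s/d}$. Part (a) supplies the matching lower bound and the order of $\widehat\gamma$. ∎
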